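# Universal Perturbations in Vector-valued Variational Principles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a perturbed minimization principle, the perturbation is chosen after the function. We show that, with infinitely many criteria, it can be chosen before. Let $X$ be a separable Banach space with a Lipschitz smooth bump function, and let $Y$ be, for instance, $c_0$ or $\mathcal C_0(\mathbb R^d)$. Outside a $\sigma$-porous set, each bounded Lipschitz smooth map $g:X\to Y_+$ works for *all* bounded below order lower semi-continuous functions $f:X\to Y$: every value of $f+g$ lies above an efficient one. We determine all Banach spaces $X$ and ordered Banach spaces $Y$ for which a bounded continuous perturbation with this property exists. For a Banach lattice $Y$ with order continuous norm, a Lipschitz one exists on every separable $X$ if and only if $Y$ contains $c_0$. From $\ell^p$ to $\ell^q$ ($1\leqslant p,q<\infty$), the best Hölder exponent is $\min(1,p/q)$. This last result rests on a transfinite concentration argument.

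*Mathematics Subject Classification:* 46B20, 46B40, 46B80, 49J45, 90C29.

*Keywords and phrases:* Perturbed minimization principles, order lower semi-continuity, domination property, compact order intervals, proper Hölder maps.

## Introduction

The principles of Ekeland [10], Borwein-Preiss [6] and Deville-Godefroy-Zizler [7] have a common form: for each bounded below lower semi-continuous function $f$, there is a small perturbation $g$ such that $f+g$ has a minimum. Can the quantifiers be exchanged, so that one $g$ serves for every $f$? For real-valued continuous perturbations on an infinite dimensional space, the answer is no. This paper shows that it can be yes for functions with values in a Banach space $Y$ ordered by a cone $K$.

C. Finet, L. Quarta and C. Troestler [12] introduced order lower semi-continuous (o-lsc) functions and extended the Deville-Godefroy-Zizler principle to them, without assuming that $K$ has interior points. For each $f$, they obtain a dense set of perturbations, each producing a strong efficient solution. Other vector-valued results are given in [3, 22]. In the scalar case, exceptional sets are known to be $\sigma$-porous [9, 14], and there are versions in which function and perturbation depend on a parameter [8]. In all these works the perturbation depends on the problem.

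We call $g$ *universal* if $f+g$ has an efficient value for every bounded below o-lsc function $f$. To our knowledge, such perturbations have not been considered before. They give more than one efficient value: every value of $f+g$ lies above an efficient one, on every closed constraint set. The price is that uniqueness of solutions has to be replaced by compactness (Remark 4).

Section 1 fixes the notation and recalls what we need from [12].

In section 2, we identify the universal perturbations as those with compact sublevel sets (Proposition 2). We then show that a norm bounded one exists exactly when $K$ contains a norm bounded family, of cardinality the density character of $X$, with no infinite order-bounded subfamily (Theorem 6).

Section 3 deals with obstructions to regularity. Its main result implies that, for $p/q<\alpha\leqslant 1$, no $\alpha$-Hölder map from the unit ball of $\ell^p$ to $\ell^q$ is a homeomorphism onto a closed set (Theorem 9). For maps with a uniformly continuous inverse, this follows from the concentration inequality of Kalton and Randrianarivony [18]. We have no modulus for the inverse, and we make up for it by iterating their argument through the countable ordinals.

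Section 4 contains the universal principle (Theorem 11). Suppose that $X$ is separable. If $Y$ is separable with the Monotone Bounds Property of [12] and $\operatorname{int}K=\varnothing$, a generic bounded continuous map $X\to K$ is universal. If $K$ contains a suitably placed copy of the basis of $c_0$, the same holds for Lipschitz maps, and for smooth maps when $X$ has a Lipschitz smooth bump. Together with section 3, this gives exact answers for order continuous Banach lattices (Corollary 15) and for the pairs $(\ell^p,\ell^q)$ (Corollary 16).

## 1 Preliminaries and notation

All spaces are real. We let $X\neq\{0\}$ and $Y$ be Banach spaces, and $K\ne\{0\}$ a closed convex pointed cone of $Y$. We write $y\leqslant z$ for $z-y\in K$, and $\{g\leqslant b\}$ for $\{x: g(x)\leqslant b\}$. "Bounded below" and "order-bounded" refer to this order. The symbol $\mathrm o(1)$ stands for a norm null sequence of $Y$. The quantity $\operatorname{dist}(y,b-K)$ is non-decreasing in $y$, non-increasing in $b$, and 1-Lipschitz in each variable.

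Let $C\subset X$ be closed. A function $f:C\to Y$ is

- *lower semi-continuous* (lsc) if $x_n\to x$ implies $f(x)\leqslant f(x_n)+\mathrm o(1)$;
- *order lower semi-continuous* (o-lsc) if this implication holds whenever $(f(x_n)+\varepsilon_n)$ is non-increasing for some sequence $\varepsilon_n\to0$.

Thus lsc functions are o-lsc. Both classes are stable under addition of a continuous function [12, Lemma 21]. For an o-lsc function $f$ we have [12, Lemma 11]

$$x_n\to x\ \text{ and }\ f(x_n)\to y\quad\Longrightarrow\quad f(x)\leqslant y.\tag{1}$$

The space $Y$ has the *Monotone Bounds Property* (MBP) if each null sequence has a subsequence majorized termwise by a non-increasing null sequence. Banach lattices have MBP. Spaces ordered by an unconditional basis have MBP and compact order intervals [12, section 2].

An *efficient point* of a subset of $Y$ is a minimal element of that subset. A function $F:C\to Y$ has the *domination property* if, for each $x\in C$, there is an efficient point $y$ of $F(C)$ with $y\leqslant F(x)$.

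Let $\beta$ be a bornology on $X$, for example the Gâteaux or the Fréchet one. We use three complete convex cones of perturbations:

- $Z_0$ consists of the norm bounded continuous maps $X\to K$, with the norm $\|g\|_\infty$;
- $Z_L$ consists of the Lipschitz members of $Z_0$, with the norm $\|g\|_\infty+\operatorname{Lip}g$;
- $Z_\beta$ consists of the everywhere $\beta$-differentiable members of $Z_L$, with the norm of $Z_L$.

A subset $E$ of a metric space is *porous* if, for some $\lambda>0$, each ball of radius $s>0$ contains a ball of radius $\lambda s$ that misses $E$. A countable union of porous sets is *$\sigma$-porous*. In a complete space, its complement contains a dense $G_\delta$ set.

## 2 Universal perturbations

We first describe universal perturbations by their sublevel sets, and then decide when they exist.

**Definition 1.** A continuous bounded below map $g:X\to Y$ is a *universal perturbation* if $(f+g)(X)$ has an efficient point for every bounded below o-lsc function $f:X\to Y$.

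**Proposition 2.** *For a continuous bounded below map $g:X\to Y$, the following are equivalent:*

*(i) $g$ is universal;*

*(ii) $\{g\leqslant b\}$ is compact for every $b\in Y$;*

*(iii) for every non-empty closed $C\subset X$ and every bounded below o-lsc function $f:C\to Y$, the function $f+g$ has the domination property on $C$, and each efficient point of $(f+g)(C)$ has a compact preimage.*

The step (ii) ⇒ (iii) adapts to o-lsc functions the classical use of compactness and Zorn's lemma (see [5]).

PROOF. After adding a constant, we have $g\geqslant0$. Clearly (iii) implies (i).

(i) ⇒ (ii). Suppose that the closed set $\{g\leqslant b\}$ contains distinct points $x_1,x_2,\dots$ with no convergent subsequence. Take $e\in K\setminus\{0\}$ and put
$$f(x_n)=-g(x_n)-(1-1/n)e,\qquad f=0\ \text{ elsewhere}.$$
Then $-b-e\leqslant f\leqslant0$. Each $x$ has a neighborhood on which $f\geqslant f(x)$, so $f$ is lsc. The values $(f+g)(x_n)=-(1-1/n)e$ decrease strictly from $0$, and all other values of $f+g$ lie in $K$. Hence no value is efficient.

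(ii) ⇒ (iii). Let $a$ be a lower bound of $f$ and let $F=f+g$. This function is o-lsc, and $\{F\leqslant y\}$ is contained in the compact set $C\cap\{g\leqslant y-a\}$.

Fix $x_0\in C$ and let $\Gamma$ be a non-empty chain in $F(C)\cap(F(x_0)-K)$. For $y\in\Gamma$, choose $x_y$ with $F(x_y)=y$. The closures of the sets $\{x_{z}:z\in\Gamma,\ z\leqslant y\}$, $y\in\Gamma$, are nested non-empty compact sets. Let $x$ be a common point. Given $y\in\Gamma$, we can choose $y\geqslant y_1\geqslant y_2\geqslant\cdots$ in $\Gamma$ with $\|x_{y_n}-x\|<1/n$. Order lower semi-continuity gives
$$F(x)\leqslant y_n+\mathrm o(1)\leqslant y+\mathrm o(1),$$
so $F(x)\leqslant y$. Thus $\Gamma$ has a lower bound in $F(C)$, and Zorn's lemma gives an efficient point below $F(x_0)$.

If $y$ is efficient, then $F^{-1}(y)$ is closed by (1) and the minimality of $y$. It is therefore compact. □

To control minimizing sequences, we use the following condition on a continuous bounded below map $g$:

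$$\text{for every } b\in Y,\quad g(x_n)\leqslant b+\mathrm o(1)\ \Longrightarrow\ (x_n)\text{ has a convergent subsequence.}\tag{2}$$

By Proposition 2, it implies that $g$ is universal. The converse holds under MBP, since a subsequence of $b+\mathrm o(1)$ is then bounded above.

**Proposition 3.** *Let $g$ satisfy (2), let $C\subset X$ be closed and let $f:C\to Y$ be bounded below. Assume either that $f$ is lsc, or that $f$ is o-lsc and $Y$ has MBP and compact order intervals. Put $F=f+g$. Then $F(C)+K$ is closed. Moreover, for every efficient point $y$ of $F(C)$ and every sequence $(x_n)\subset C$,*
$$F(x_n)\leqslant y+\mathrm o(1)\quad\Longrightarrow\quad\operatorname{dist}\big(x_n,F^{-1}(y)\big)\to0.\tag{3}$$

PROOF. Both assertions follow from this claim: if $y\in Y$ and $F(x_n)\leqslant y+\mathrm o(1)$, then a subsequence of $(x_n)$ converges to some $x\in C$ with $F(x)\leqslant y$.

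As $f$ is bounded below, (2) lets us assume that $x_n\to x$. If $f$ is lsc, then $F(x)\leqslant F(x_n)+\mathrm o(1)\leqslant y+\mathrm o(1)$, and the claim follows. In the other case, MBP places a subsequence of $(F(x_n))$ in an order interval. A further subsequence converges to some $y'\leqslant y$, and (1) gives $F(x)\leqslant y'$. □

**Remark 4.** Property (3) is the strong efficiency advocated in [12, Remark 30], with a compact set in place of a point. This change is unavoidable. Given $g\geqslant0$, let $f=-g$ at two points and $f=0$ elsewhere. Then $f$ is lsc and bounded below, and the only efficient value of $f+g$ is attained at least twice.

Suppose that $\dim X=\infty$. If $e\in\operatorname{int}K$, the set $\{g\leqslant g(0)+e\}$ contains a ball, so no $g$ is universal. The same is true when $\dim Y<\infty$, as one sees by working in $K-K$. Infinitely many criteria and a cone with empty interior are thus both necessary.

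**Definition 5.** A family $(u_i)_{i\in I}$ in $K$ is *escaping* if $\{i:u_i\leqslant b\}$ is finite for every $b\in Y$. A sequence $(u_n)$ in $K$ is *uniformly escaping* if there is $c>0$ such that, for every $b\in Y$,
$$\operatorname{dist}(u_n,b-K)\geqslant c\quad\text{for all but finitely many }n.$$

The *path* through a norm bounded sequence $(v_n)\subset K$ is the map $\gamma:[1,\infty[\,\to K$ that is affine on each $[n,n+1]$ and satisfies $\gamma(n)=v_n$. It is norm bounded and Lipschitz, and

$$\gamma(t)\geqslant v_m/2\quad\text{when $m$ is an integer nearest to }t.\tag{4}$$

**Theorem 6.** *Let $\kappa$ be the density character of $X$. There is a norm bounded universal perturbation $X\to Y$ if and only if $K$ contains a norm bounded escaping family indexed by a set of cardinality $\kappa$.*

PROOF. A maximal 1-separated subset $I$ of $X$ has cardinality $\kappa$ and meets each compact set in a finite set. If $g\geqslant0$ is universal, the family $(g(x))_{x\in I}$ is therefore escaping.

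Conversely, let $(u_i)_{i\in I}$ be as in the statement, and let $\gamma$ be the path through a sequence of its members with distinct indices. Fix $k\geqslant1$. By Stone's theorem [11, 4.4.1], $X$ has an open cover $\bigcup_{j\geqslant1}\mathcal V_j$ by non-empty sets of diameter at most $1/k$, where each family $\mathcal V_j$ is discrete. Since $|\mathcal V_j|\leqslant\kappa$, there are injections $i_j:\mathcal V_j\to I$. Put $d_V(x)=\min\{1,\operatorname{dist}(x,X\setminus V)\}$ and
$$s(x)=\sum_j2^{-j}\sum_{V\in\mathcal V_j}d_V(x)\in\,]0,1],$$
$$g_k(x)=\gamma\big(1/s(x)\big)+\sum_j2^{-j}\sum_{V\in\mathcal V_j}d_V(x)\,u_{i_j(V)}.$$
Then $g_k\in Z_0$ and $\|g_k\|_\infty\leqslant2\sup\|u_i\|$.

Let $b\in Y$. By (4), there is $\delta>0$ such that $s\geqslant\delta$ on $\{g_k\leqslant b\}$. Take $J$ with $2^{-J}\leqslant\delta/2$. If $g_k(x)\leqslant b$, there are $j\leqslant J$ and $V\in\mathcal V_j$ with $d_V(x)\geqslant\delta/2$. Then $x\in V$ and $u_{i_j(V)}\leqslant2^{J+1}b/\delta$. Only finitely many $V$ satisfy this inequality. So $\{g_k\leqslant b\}$ is covered by finitely many sets of diameter at most $1/k$.

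Now let $g=\sum_k2^{-k}g_k$. The closed set $\{g\leqslant b\}$ lies in $\{g_k\leqslant2^kb\}$ for every $k$. It is totally bounded, hence compact. □

**Lemma 7.** *If $Y$ is separable, has MBP and $\operatorname{int}K=\varnothing$, then $K$ contains a norm bounded uniformly escaping sequence.*

PROOF. There is $M$ such that each $y$ in the unit ball has a majorant in $K$ of norm at most $M$. Otherwise, take $y_n$ in the unit ball with no majorant in $K$ of norm at most $n$. The sequence $(y_n/n)$ contradicts MBP, since non-increasing null sequences lie in $K$.

Next, for each $b\in K$ there is $y$ in the unit ball with $\operatorname{dist}(y,b-K)\geqslant1/2$. If not, each such $y$ satisfies $y\leqslant b+y'$ with $\|y'\|\leqslant1/2$. By iteration, $y\leqslant2b+\mathrm o(1)$. So $2b$ majorizes the unit ball, which means that $2b\in\operatorname{int}K$.

Let $(b_j)$ be dense in $K$. These two facts give $u_n\in K$ with $\|u_n\|\leqslant M$ and $\operatorname{dist}(u_n,b_1+\dots+b_n-K)\geqslant1/2$. Any $b\in Y$ has a majorant in $K$, which is within $1/4$ of some $b_j$. Hence $\operatorname{dist}(u_n,b-K)\geqslant1/4$ for $n\geqslant j$. □

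## 3 Regularity of proper maps

A continuous map $g$ on a closed subset of $X$ is *proper* if $(x_n)$ has a convergent subsequence whenever $(g(x_n))$ converges. When $Y$ has MBP, universal perturbations are proper by (2). In this section we show that properness limits regularity.

Write $[M]^k$ for the set of $k$-element subsets of $M\subset\mathbb N$. Two such sets *interlace* if their increasing enumerations satisfy $a_1\leqslant a'_1\leqslant a_2\leqslant\dots\leqslant a_k\leqslant a'_k$. We need the following theorem of Kalton [17]:

*Let $Y$ be reflexive, $M$ infinite and $\delta>0$. If a bounded map $\Phi:[M]^k\to Y$ satisfies $\|\Phi(A)-\Phi(A')\|\leqslant\delta$ whenever $A$ and $A'$ interlace, then $\operatorname{diam}\Phi([M']^k)\leqslant3\delta$ for some infinite $M'\subset M$.*

**Proposition 8.** *Let $Y$ be a Banach lattice with no subspace isomorphic to $c_0$. Then no uniformly continuous map $g$ from the unit ball of $c_0$ to the positive cone of $Y$ is proper.*

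PROOF. The 2-convexification $Y^{(2)}$ of $Y$ has no sublattice isomorphic to $c_0$ or to $\ell^1$, so it is reflexive [19, sections 1.c and 1.d]. For $y,z\geqslant0$,
$$\|y^{1/2}-z^{1/2}\|_{Y^{(2)}}^2\leqslant\|y-z\|\leqslant\big(\|y\|^{1/2}+\|z\|^{1/2}\big)\|y^{1/2}-z^{1/2}\|_{Y^{(2)}}.$$
Replacing $g$ by $g^{1/2}$, we may thus assume that $Y$ is reflexive.

For $A\in[\mathbb N]^k$, let $x(A)\in c_0$ have $l$-th coordinate $|\{a\in A:a\geqslant l\}|/k$. Interlacing sets give points at distance at most $1/k$. Choose integers $k_j$, each dividing the next, such that $\|x-x'\|\leqslant1/k_j$ implies $\|g(x)-g(x')\|\leqslant2^{-j}$. Kalton's theorem gives infinite sets $M_1\supset M_2\supset\cdots$ with
$$\operatorname{diam}\{g(x(A)):A\in[M_j]^{k_j}\}\leqslant3\cdot2^{-j}.$$

Pick $A_j\in[M_j]^{k_j}$ with $\max A_j<\min A_{j+1}$. The points $x(A_j)$ are 1-separated. Keeping every $(k_{j+1}/k_j)$-th element of $A_{j+1}$, we get $A'\in[M_j]^{k_j}$ with $\|x(A')-x(A_{j+1})\|\leqslant1/k_j$. Therefore $\|g(x(A_{j+1}))-g(x(A_j))\|\leqslant4\cdot2^{-j}$, and $(g(x(A_j)))$ converges. □

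Fix a free ultrafilter $\mathcal U$ on the integers $m\geqslant 2$. For $1<q<\infty$, we say that $Y$ has *property $(S_q)$* if it is reflexive and there is $D>0$ such that
$$\lim_{\mathcal U}\|y+y_m\|^q\leqslant\|y\|^q+D\lim_{\mathcal U}\|y_m\|^q$$
for every $y\in Y$ and every bounded sequence $(y_m)$ tending weakly to $0$ along $\mathcal U$. The space $\ell^q$ has this property with $D=1$.

**Theorem 9.** *Let $Y$ have property $(S_q)$, let $1\leqslant p<\infty$ and $p/q<\alpha\leqslant1$. Let $g$ be an $\alpha$-Hölder map from the closed unit ball of $\ell^p$ to $Y$. Then there are non-negative vectors $x_k$ with $\|x_k\|_p=1$ and $\|x_k\|_\infty\to0$ such that $(g(x_k))$ converges in norm. In particular, $g$ is not proper.*

Step (iii) below is the concentration argument of [18]. On its own, it yields infinite separated sets with small images, but these images need not accumulate anywhere. We force accumulation by using averages of all countable orders, in the spirit of the repeated averages of [2].

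PROOF. We may assume that $Y$ is separable and that $\|g(x)-g(x')\|\leqslant\|x-x'\|^\alpha$.

(i) *States.* Let $T$ be the countable set of finite sequences
$$t=\big((m_1,j_1),\dots,(m_k,j_k)\big),\qquad k\geqslant0,\quad m_i\geqslant2,\quad1\leqslant j_i\leqslant m_i.$$
We call them *nodes*. Put $w(t)=1/(m_1\cdots m_k)\leqslant2^{-k}$, and $w(S)=\sum_{t\in S}w(t)$ for finite $S\subset T$. Fix a linear order on $T$, and identify $\ell^p$ with $\ell^p(T)$.

For each countable ordinal $\rho>0$, fix ordinals $\rho[m]<\rho$ such that every $\sigma<\rho$ satisfies $\sigma\leqslant\rho[m]$ for all large $m$.

Now fix $\rho<\omega_1$. Give the empty node the *rank* $\rho$. If $t$ has rank $\tau>0$, call $t$ *active* and give each node $t^\frown(m,j)$ the rank $\tau[m]$.

The only *$\rho$-state of depth* $0$ is $\{\varnothing\}$. Let $S$ be a $\rho$-state of depth $k$, and let $\mathbf m=(m_t)$ assign an integer $m_t\geqslant2$ to each active $t\in S$. Replace each such $t$ by the nodes $t^\frown(m_t,j)$, $1\leqslant j\leqslant m_t$, and keep the other nodes. The resulting sets $S[\mathbf m]$ are the *$\rho$-states of depth* $k+1$.

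Every state $S$ is finite and satisfies $w(S)=1$. In a state of depth $k$, the active nodes have length $k$. The *height* of a state is the largest rank of its nodes. If the height of $S$ is positive, that of $S[\mathbf m]$ is strictly smaller.

(ii) *Values.* For a $\rho$-state $S$ of height $0$, put
$$x_S=\sum_{t\in S}w(t)^{1/p}e_t,\qquad v(S)=g(x_S).$$
For the other $\rho$-states, define by induction on the height
$$v(S)=\operatorname*{Lim}_{\mathbf m}v(S[\mathbf m]).$$
Here Lim is the iterated weak limit along $\mathcal U$ in the variables $m_t$, arranged in the order fixed on $T$, the first variable being outermost. These limits exist, since all values lie in the closed convex hull of the range of $g$, which is weakly compact. The formula also holds trivially at height $0$.

For any two $\rho$-states, we claim that

$$\|v(S)-v(S')\|\leqslant w(S\,\triangle\,S')^{\alpha/p}.\tag{5}$$

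We use induction on the larger height. If it is $0$, then $\|x_S-x_{S'}\|^p=w(S\triangle S')$ and (5) follows. Otherwise, let $\mathbf m$ be indexed by the active nodes of $S\cup S'$. Dummy variables do not change an iterated limit, so
$$v(S)-v(S')=\operatorname*{Lim}_{\mathbf m}\big(v(S[\mathbf m])-v(S'[\mathbf m])\big).$$
Common nodes are treated identically in both states, whence $w(S[\mathbf m]\triangle S'[\mathbf m])\leqslant w(S\triangle S')$. The induction hypothesis and the weak lower semi-continuity of the norm give (5).

(iii) *Concentration.* Put $\theta=2^{1/q-\alpha/p}<1$ and $L=(D+1)^{1/q}2^{\alpha/p}$. Let $S$ be a state of depth $k$. We show that $\mathbf m$ can be chosen, with all entries as large as we wish, so that

$$\|v(S[\mathbf m])-v(S)\|\leqslant L\theta^k.\tag{6}$$

List the active nodes of $S$ in order as $t_1,\dots,t_N$, and put $\delta_i=(2w(t_i))^{\alpha/p}$. Let $\Phi_i(m_1,\dots,m_i)$ be the iterated weak limit of $v(S[\mathbf m])$ in the last $N-i$ variables. Thus $\Phi_0=v(S)$ and $\Phi_N=v(S[\mathbf m])$.

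By (5), a change of $m_i$ alone moves $\Phi_N$, hence also $\Phi_i$, by at most $\delta_i$. So, for fixed $m_1,\dots,m_{i-1}$, the difference $\Phi_i-\Phi_{i-1}$ has norm at most $\delta_i$ and tends weakly to $0$ along $\mathcal U$ in $m_i$. By $(S_q)$, we can choose $m_1,\dots,m_N$ successively, each arbitrarily large, with
$$\|\Phi_i-\Phi_0\|^q\leqslant\|\Phi_{i-1}-\Phi_0\|^q+(D+1)\delta_i^q.$$
Since $w(t_i)\leqslant2^{-k}$ and $\sum_iw(t_i)\leqslant1$, we have $\sum_i\delta_i^q\leqslant2^{\alpha q/p}\,2^{-k(\alpha q/p-1)}$. This proves (6).

(iv) *Accumulation.* We now let $\rho$ vary. Let $Q$ be a countable dense subset of $Y$. Call $z\in Q$ *$k$-good* if, for every $\sigma<\omega_1$, there are $\rho<\omega_1$ and a $\rho$-state $S$ of depth $k$ such that all nodes of $S$ have rank at least $\sigma$ and $\|v(S)-z\|\leqslant\theta^k$. It is enough to check this for uncountably many $\sigma$.

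For each $\sigma$, the value of the $\sigma$-state $\{\varnothing\}$ is within $1$ of a point of $Q$. Some point $z_0$ occurs for uncountably many $\sigma$, and it is $0$-good.

Suppose that $z_k$ is $k$-good. For each $\sigma<\omega_1$, take a state $S_\sigma$ of depth $k$ with all ranks at least $\sigma+1$ and $\|v(S_\sigma)-z_k\|\leqslant\theta^k$. Apply (6) with entries so large that all ranks in $S'_\sigma=S_\sigma[\mathbf m]$ are at least $\sigma$. Some $z_{k+1}\in Q$ is within $\theta^{k+1}$ of $v(S'_\sigma)$ for uncountably many $\sigma$. This point is $(k+1)$-good, and
$$\|z_{k+1}-z_k\|\leqslant(L+2)\theta^k.$$
Hence $(z_k)$ converges.

(v) *Conclusion.* For each $k$, take a state $S$ of depth $k$ with all nodes active and $\|v(S)-z_k\|\leqslant\theta^k$. Apply (6) repeatedly. The heights decrease strictly, so after finitely many steps we reach a state $S^*$ of height $0$. The non-negative unit vector $x_k=x_{S^*}$ satisfies
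$$\|x_k\|_\infty\leqslant2^{-k/p},\qquad\|g(x_k)-z_k\|\leqslant\theta^k+\frac{L\theta^k}{1-\theta}.$$
So $(g(x_k))$ converges. The unit vectors $x_k$ tend to $0$ coordinatewise, so they have no convergent subsequence. □

**Corollary 10.** *If the closed unit ball of $X$ admits a proper Lipschitz map into a superreflexive space, then $X$ is reflexive.*

PROOF. Let $g$ be such a map and $Y$ its target. By Pisier's theorem [21], $Y$ has an equivalent norm with
$$\|y+z\|^q+\|y-z\|^q\leqslant2\|y\|^q+D\|z\|^q$$
for some $q>1$ and $D>0$. Weak lower semi-continuity of the norm then gives $(S_q)$.

Suppose that $X$ is not reflexive. By James's criterion [16], there are $\eta>0$ and sequences $(a_i)$, $(a_n^*)$ in the unit balls of $X$ and $X^*$ with $a_n^*(a_i)=\eta$ for $n\leqslant i$ and $a_n^*(a_i)=0$ for $n>i$. Define $R:\ell^1\to X$ by $Re_i=a_i$, and apply Theorem 9 to $g\circ R$ with $p=\alpha=1$. By properness, a subsequence of $(Rx_k)$ converges to some $a$.

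The $x_k$ are probability vectors with $\|x_k\|_\infty\to0$, so $a_n^*(a)=\eta$ for all $n$. But $a$ is in the closed span of the $a_i$, so $a_n^*(a)\to0$. This is a contradiction. □

## 4 Universal Deville-Godefroy-Zizler perturbed minimization principle

For Lipschitz and smooth perturbations, we need an escaping sequence whose finite sums are bounded:

$$M:=\sup\Big\{\Big\|\sum_{n\in A}u_n\Big\|:A\subset\mathbb N\text{ finite}\Big\}<\infty.\tag{7}$$

**Theorem 11.** *Let $X$ be separable, and let $K$ contain a norm bounded uniformly escaping sequence $(u_n)$. Assume one of the following:*

*(a) $Z=Z_0$;*

*(b) $Z=Z_L$ and (7) holds;*

*(c) $Z=Z_\beta$, (7) holds and $X$ has a Lipschitz $\beta$-differentiable bump function.*

*Then there is a set $G\subset Z$ with $\sigma$-porous complement such that, for every $g\in G$, every non-empty closed $C\subset X$ and every bounded below o-lsc function $f:C\to Y$:*

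- *$f+g$ has the domination property on $C$, and each efficient point of $(f+g)(C)$ has a compact preimage;*
- *if moreover $f$ is lsc, or $Y$ has MBP and compact order intervals, then $(f+g)(C)+K$ is closed and (3) holds at every efficient point.*

**Examples 12.** By Lemma 7, case (a) covers every separable $Y$ with MBP and $\operatorname{int}K=\varnothing$. This includes $\ell^q$ and $\mathrm L^q[0,1]$ for $1\leqslant q<\infty$. The following spaces have uniformly escaping sequences that satisfy (7).

- **Banach lattices with order continuous norm that contain $c_0$.** Such a lattice contains a normalized disjoint positive sequence $(u_n)$ equivalent to the basis of $c_0$, and its order-bounded disjoint sequences are norm null [20, section 2.4]. Hence
$$\operatorname{dist}(u_n,b-K)=\|(u_n-b)^+\|\geqslant1-\|u_n\wedge b^+\|\to1.$$

- **$\mathcal C_0(\mathbb R^d)$.** Take disjointly supported $u_n$ with $0\leqslant u_n\leqslant1$ and $u_n(\xi_n)=1$, where $|\xi_n|\to\infty$. Then $\operatorname{dist}(u_n,b-K)\geqslant1-b(\xi_n)\to1$.

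- **The compact self-adjoint operators on $\ell^2$, with the usual order.** Take for $u_n$ the orthogonal projection onto $\mathbb Re_n$. Then $\operatorname{dist}(u_n,b-K)\geqslant1-\langle be_n,e_n\rangle\to1$.

**Remark 13.** The functions $\varphi_n$ in step (ii) below form a sup-partition of unity, a device due to Fry [13]. Such families are closely related to Aharoni's embedding of separable metric spaces into $c_0^+$ [1] and to its smooth version [15]. We include the short construction.

PROOF OF THEOREM 11. Let $(a_n)$ be dense in $X$ and fix $r>0$. We first construct $h\in Z$ such that

$$\text{for each $x\in X$ there is $m$ with }\ h(x)\geqslant u_m\ \text{ and }\ \min_{n\leqslant m}\|x-a_n\|<r.\tag{8}$$

(i) In case (a), let $\gamma$ be the path through $(u_n)$ and put
$$s(x)=\sum_n2^{-n}\big(1-\|x-a_n\|/r\big)^+\in\,]0,1],\qquad h(x)=2\gamma\big(1/s(x)\big).$$
If $n$ is the first index with $\|x-a_n\|<r$, then $1/s(x)\geqslant2^{n-1}\geqslant n$. So (8) follows from (4).

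(ii) In cases (b) and (c), take a Lipschitz function $\psi:X\to[0,1]$ with $\psi(0)=1$ and $\psi(x)=0$ for $\|x\|\geqslant r$. In case (c), take it $\beta$-differentiable. Put $\psi_n=\psi(\cdot-a_n)$, $\mu_1=0$ and, for $n\geqslant2$,
$$\mu_n=\frac1{\lambda_n}\log\sum_{j<n}\exp(\lambda_n\psi_j),\qquad\lambda_n=8\log n.$$
Then $\operatorname{Lip}\mu_n\leqslant\operatorname{Lip}\psi$ and $\max_{j<n}\psi_j\leqslant\mu_n\leqslant\max_{j<n}\psi_j+1/8$.

Choose smooth Lipschitz functions $\chi_1,\chi_2:\mathbb R\to[0,1]$ such that $\chi_1(0)=0$, $\chi_1=1$ on $[1/2,\infty[$, $\chi_2=1$ on $]-\infty,5/8]$ and $\chi_2=0$ on $[3/4,\infty[$. Define
$$\varphi_n=\chi_1(\psi_n)\,\chi_2(\mu_n),\qquad h=\sum_n\varphi_nu_n.$$

Each point has a neighborhood on which some $\psi_j$ exceeds $3/4$, and there $\varphi_n=0$ for $n>j$. The sum is thus locally finite, and $h$ is $\beta$-differentiable in case (c). By (7), $\|\sum t_nu_n\|\leqslant2M\max|t_n|$ for finite sums. Since the $\varphi_n$ are equi-Lipschitz with values in $[0,1]$, we get $h\in Z$.

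Given $x$, let $m$ be the first index with $\psi_m(x)\geqslant1/2$. Then $\|x-a_m\|<r$ and $\mu_m(x)\leqslant5/8$. Hence $\varphi_m(x)=1$, and (8) holds.

(iii) Let $c$ be the constant of Definition 5 and put
$$O_r=\bigcup_{g_0\in Z,\ t>0}\big\{g\in Z:\|g-g_0-th\|_Z<ct/2\big\}.$$
The ball of $Z$ with center $g_0$ and radius $t(\|h\|_Z+c)$ contains the ball with center $g_0+th$ and radius $ct/2$. So $Z\setminus O_r$ is porous.

Let $g\in O_r$, with corresponding $g_0$ and $t$, and suppose that $g(x_j)\leqslant b+\varepsilon_j$ with $\varepsilon_j\to0$. Let $m_j$ be given by (8) for $x_j$. Since $g_0\geqslant0$,
$$tu_{m_j}\leqslant(g_0+th)(x_j)\leqslant b+\varepsilon_j+(g_0+th-g)(x_j).$$
Thus $\operatorname{dist}(u_{m_j},b/t-K)<c$ for large $j$, and $(m_j)$ is bounded. By (8), the sequence $(x_j)$ is covered by finitely many balls of radius $r$.

(iv) Put $G=\bigcap_{k\geqslant1}O_{1/k}$. Its complement is $\sigma$-porous. If $g\in G$ and $g(x_j)\leqslant b+\mathrm o(1)$, then $(x_j)$ is totally bounded. So $g$ satisfies (2), and Propositions 2 and 3 apply. □

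The next two corollaries show that the hypotheses on $X$ and on $Y$ cannot be dropped.

**Corollary 14 (Smooth universal principle).** *Let $X$ be separable and $Y=c_0$. Then $Z_\beta$ contains a universal perturbation if and only if $X$ has a Lipschitz $\beta$-differentiable bump function. In that case, the members of $Z_\beta$ that are not universal form a $\sigma$-porous set.*

PROOF. In view of Theorem 11, only necessity remains. A universal $g\in Z_\beta$ is proper, so $\{x:\|g(x)-g(0)\|<\varepsilon\}$ is bounded for some $\varepsilon>0$. The space $c_0$ has a Lipschitz Fréchet differentiable bump $\psi$ with $\psi(0)=1$ and $\psi(y)=0$ for $\|y\|\geqslant\varepsilon$ [7]. Then $x\mapsto\psi(g(x)-g(0))$ is the required bump. □

**Corollary 15.** *For a Banach lattice $Y$ with order continuous norm, the following are equivalent:*

*(i) $Y$ has a subspace isomorphic to $c_0$;*

*(ii) for every separable $X$, the members of $Z_L$ that are not universal form a $\sigma$-porous set;*

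*(iii) for every separable $X$, there is a Lipschitz universal perturbation $X\to Y$;*

*(iv) there is a uniformly continuous universal perturbation $c_0\to Y$.*

PROOF. Theorem 11 and Examples 12 give (i) ⇒ (ii). The implications (ii) ⇒ (iii) ⇒ (iv) are clear. A perturbation as in (iv) is proper, and becomes positive after adding a constant. Proposition 8 then gives (i). □

**Corollary 16.** *Let $1\leqslant p,q<\infty$ and $0<\alpha\leqslant1$, and give $\ell^q$ its natural order. There is a norm bounded $\alpha$-Hölder universal perturbation $\ell^p\to\ell^q$ if and only if $\alpha\leqslant p/q$. If $\alpha>p/q$, no universal perturbation is $\alpha$-Hölder on any ball.*

PROOF. If $\alpha>p/q$, then $q>1$. Universal perturbations are proper, so Theorem 9, applied after a translation and a dilation, gives the last assertion.

For the converse, consider the absolute value of the Mazur map, $P(x)=(|x_i|^{p/q})_i$. On the unit ball of $\ell^p$, it is Hölder with exponent $\min(1,p/q)$ [4, section 9.1]. Let $\gamma$ be the path through the unit vectors of $\ell^q$, and put
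$$g(x)=P\Big(\frac{x}{1+\|x\|}\Big)+\gamma(1+\|x\|).$$
Both terms are positive and norm bounded, so $g$ is $\alpha$-Hölder for every $\alpha\leqslant\min(1,p/q)$. By (4), $\|x\|$ is bounded by some $N$ on $\{g\leqslant b\}$. On this set we then have $|x_i|\leqslant(1+N)b_i^{q/p}$ for all $i$. So $\{g\leqslant b\}$ is a closed subset of an order interval of $\ell^p$, and it is compact. □

**Remark 17.** In particular, $\ell^2$ admits a Lipschitz universal perturbation with values in $\ell^q$ exactly when $q\leqslant2$. By Corollary 10, a non-reflexive space admits none with values in $\ell^q$ or $\mathrm L^q[0,1]$ for $1<q<\infty$.

Theorem 6 settles the continuous case for all pairs $(X,Y)$, but we do not have such a description in the Lipschitz case. For example, we do not know which separable reflexive spaces admit a Lipschitz universal perturbation with values in $\ell^2$.
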